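\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\e}{\mathrm{e}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
Global Stability of the 1-cycle in the Impulsive Goodwin's Oscillator with Well-Separated Pulses
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Impulsive Goodwin's Oscillator (IGO) is a chain of positive first-order blocks closed by a feedback that modulates the weights and the timing of impulses. Its nominal regime is the 1-cycle, a periodic solution with one impulse per period. Simulations have suggested that a locally stable 1-cycle attracts almost all solutions, but global results have been confined to first-order plants. This paper gives necessary and sufficient conditions of global stability for chains of any order, provided that the pulses are well separated. For Hill modulation functions with exponent at least $1+\delta$, local stability implies global stability once the shortest admissible interval between pulses exceeds a threshold that depends only on the plant and on $\delta>0$. Both properties are then equivalent to one inequality, linear in the modulation slopes. For general monotone modulation, the 1-cycle is globally stable if and only if there is no 2-cycle, under a separation condition that is logarithmic in the steepness and the dose range of the feedback. The constants in the thresholds are not evaluated. Counterexamples show that separation cannot be omitted and that the logarithm is of the right order.
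\end{abstract}

\section{INTRODUCTION}

Many regulated processes are driven by brief, repeated actions. Hormones are secreted in bursts, and drugs are given in discrete doses. The desired behavior of such a process is a periodic regime, and the process usually starts far from it: a treatment begins with no drug in the organism. Local stability of the regime does not tell whether it will ever be reached.

The Impulsive Goodwin's Oscillator (IGO) was proposed as a model of pulsatile testosterone regulation~\cite{Aut09} and later became a template for dosing controllers~\cite{MPZ25}. It can exhibit cycles of high multiplicity and chaos~\cite{ZCM12}. The regime sought in design is the simplest one, the 1-cycle, whose existence and uniqueness for chains of arbitrary order are studied in~\cite{PRM24}.

Proskurnikov and Medvedev~\cite{PM24} introduced a test for local stability of the 1-cycle that consists of one inequality, linear in the slopes of the modulation functions. They also pointed to numerical evidence~\cite{ZCM12} that a locally stable 1-cycle attracts almost all solutions. This observation needs hypotheses: with steep saturated modulation and short intervals between doses, coexisting stable 1- and 3-cycles have since been found numerically~\cite{MPZ25a}. Sufficient conditions of global attractivity were recently obtained for a \emph{first-order} plant~\cite{MP26}, where the return map is scalar. For higher orders, the available guarantees are local, as noted in~\cite{MP26}.

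This paper proves that the linear inequality of~\cite{PM24} is an exact \emph{global} stability criterion for the IGO of any order with Hill modulation functions, when the Hill exponent is bounded away from one and the pulses are well separated. The required separation is the same for all gains, Hill thresholds and modulation depths, and for arbitrarily large exponents. The proof has two parts, each valid for a wider class of feedbacks with well-separated pulses. The first shows that a 2-cycle is the only obstruction to global stability. The second shows that a 2-cycle exists exactly when the linear inequality fails.

Section~\ref{sec.igo} recalls the model. The results are stated in Section~\ref{sec.main}. Section~\ref{sec.ex} contains two counterexamples and a numerical illustration. The proofs are collected in the Appendix.

\section{IMPULSIVE GOODWIN'S OSCILLATOR}\label{sec.igo}

The continuous part is a chain of order $m\geq2$,
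\begin{equation}\label{eq.plant}
\dot x(t)=Ax(t),\quad y(t)=Cx(t)=x_m(t),
\end{equation}
where $A$ is lower bidiagonal with diagonal entries $-a_i<0$ and subdiagonal entries $g_i>0$. The rates $a_i$ need not be distinct. The two smallest of them, counted with multiplicity, are denoted by $a\leq b$. With $B=[1,0,\dots,0]^\top$, the impulse response $h(t)\triangleq C\e^{At}B$ is a positive multiple of the convolution $\e^{-a_1t}*\dots*\e^{-a_mt}$.

\subsection*{Impulsive feedback}

At the firing times $t_n$, the state jumps according to
\begin{equation}\label{eq.fb}
\begin{gathered}
x(t_n^+)=x(t_n^-)+\lambda_nB,\quad t_{n+1}=t_n+T_n,\\
\lambda_n=F(y_n),\quad T_n=\Phi(y_n),\quad y_n\triangleq y(t_n).
\end{gathered}
\end{equation}
The modulation functions are continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. The function $F$ is non-increasing, $\Phi$ is non-decreasing, and
\[
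0<F_1\leq F(\cdot)\leq F_2,\quad 0<\Phi_1\leq\Phi(\cdot)\leq\Phi_2 .
\]
The classical choice~\cite{Aut09,ZCM12} is the \emph{Hill modulation}
\begin{equation}\label{eq.hill}
\begin{gathered}
\Phi(y)=k_1+k_2(1-s(y)),\quad F(y)=k_3+k_4s(y),\\
s(y)\triangleq\frac{1}{1+(y/y_h)^p},
\end{gathered}
\end{equation}
with $k_1,k_2,k_3,y_h>0$, $k_4\geq0$, and $p\geq1$. Here $\Phi_1=k_1$.

\subsection*{The discrete-time representation and cycles}

The states $X_n=x(t_n^-)\in\mathbb R^m_+$ satisfy~\cite{Aut09}
\begin{equation}\label{eq.map}
X_{n+1}=Q(X_n),\;\; Q(\xi)\triangleq\e^{A\Phi(C\xi)}(\xi+F(C\xi)B).
\end{equation}
A periodic orbit of $Q$ with least period $j$ is called a $j$-cycle. For a 1-cycle $X=Q(X)$, write $y_*=CX$, $T_*=\Phi(y_*)$, and $\lambda_*=F(y_*)$. The 1-cycles correspond to the roots of
\begin{equation}\label{eq.fixed}
y=F(y)H(\Phi(y)),\quad H(T)\triangleq\sum\nolimits_{j\geq1}h(jT).
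\end{equation}

\begin{definition}
A 1-cycle is \emph{locally stable} if $X$ is a Lyapunov stable fixed point of $Q$. It is \emph{globally stable} if, in addition, $X_n\to X$ for every $X_0\in\mathbb R^m_+$.
\end{definition}

Since the plant evolves freely between firings, every hybrid solution approaches the orbit of a globally stable 1-cycle.

\section{GLOBAL STABILITY OF 1-CYCLE}\label{sec.main}

If $F,\Phi$ are $C^1$ near $y_*$, then
\[
Q'(X)=\e^{AT_*}+\big(F'(y_*)J+\Phi'(y_*)D\big)C,
\]
where $J=\e^{AT_*}B$ and $D=AX$. The inequality of~\cite{PM24}, with the boundary case included, reads\footnote{In~\cite{PM24}, the strict form of~\eqref{eq.lin} is stated to be equivalent to Schur stability of $Q'(X)$ for $m=3$. The later criterion in~\cite{MPZ25} contains additional inequalities. Neither statement is used here.}
\begin{equation}\label{eq.lin}
C(I+\e^{AT_*})^{-1}\big(F'(y_*)J+\Phi'(y_*)D\big)\geq-1.
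\end{equation}
As $X=\lambda_*(\e^{-AT_*}-I)^{-1}B$, its left-hand side equals
\begin{equation}\label{eq.series}
F'(y_*)\sum_{j\geq1}(-1)^{j-1}h(jT_*)+\lambda_*\Phi'(y_*)\sum_{j\text{ odd}}h'(jT_*).
\end{equation}
If~\eqref{eq.lin} fails, then $\det(I+Q'(X))<0$, so $Q'(X)$ has a real eigenvalue below $-1$. Thus~\eqref{eq.lin} is always necessary for local stability.

\subsection*{Insufficiency of standard methods}

Iterating monotone bounds on the output reduces global stability to that of the static map on the right-hand side of~\eqref{eq.fixed}; see~\cite{MP26} for the first-order IGO and~\cite{EJ08} for related comparison results. For constant $\Phi$, this requires $|F'(y_*)|\sum_jh(jT_*)\leq1$. The sum in~\eqref{eq.series} alternates, so such a test cannot reach the boundary of~\eqref{eq.lin}.

Exact results exist for maps of a compact interval. By Coppel's theorem~\cite{Cop55}, all orbits converge if there is no 2-cycle. By the results of Allwright~\cite{All78} and Singer~\cite{Sin78}, a locally stable fixed point of a decreasing map with negative Schwarzian derivative is globally stable. These two facts are the models for the two parts of the proof below.

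Both fail in higher dimensions in general. Coppel's theorem extends to triangular maps~\cite{BEL14}, but $Q$ is not triangular, and the Schwarzian criterion fails for Clark's delay equation~\cite{JP16}. Perturbation of a fixed scalar map, as in~\cite{Zgl99}, requires a smallness that depends on the map. An exact criterion needs estimates that stay uniform up to the stability boundary.

\subsection*{Main result: the linear condition is global}

\begin{theorem}\label{thm.hill}
For every $m\geq2$ and $\delta\in(0,1]$ there is a constant $c(m,\delta)$ with the following property. Let the modulation be given by~\eqref{eq.hill}, where
\begin{equation}\label{eq.hillcond}
p\geq1+\delta,\qquad k_1\geq\max\{\delta/a,\;c(m,\delta)/b\}.
\end{equation}
Then the 1-cycle is unique, and the following are equivalent:
\begin{enumerate}
\item the 1-cycle is globally stable;
\item the 1-cycle is locally stable;
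\item the IGO has no 2-cycle;
\item inequality~\eqref{eq.lin} holds.
\end{enumerate}
If they fail, the IGO has exactly one 2-cycle.
\end{theorem}

For general modulation functions, introduce the dimensionless quantity
\[
K\triangleq\max\Big\{2,\frac{F_2}{F_1},\frac1{a\Phi_1},\sup_{y>0}\frac{y|F'(y)|}{F(y)},\sup_{y>0}ay\Phi'(y)\Big\},
\]
where the suprema are essential.

\begin{theorem}\label{thm.two}
For every $m\geq2$ there is a constant $c_m$ such that, whenever
\begin{equation}\label{eq.sep}
b\,\Phi_1\geq c_m\ln K,
\end{equation}
the 1-cycle is unique, and it is globally stable if and only if the IGO has no 2-cycle.
\end{theorem}

The link between 2-cycles and~\eqref{eq.lin} is provided by a condition on the divided differences of $\Phi$:
\begin{equation}\label{eq.S}
\Phi'(y)\Phi'(\tilde y)\leq\Big(\frac{\Phi(\tilde y)-\Phi(y)}{\tilde y-y}\Big)^2,\quad 0<y<\tilde y.
\end{equation}
Here $\Phi$ is piecewise $C^1$, and~\eqref{eq.S} is required for all choices of one-sided derivatives. This is the two-point form of a non-positive Schwarzian derivative. It holds for increasing M\"obius functions, exponentials, saturations, and $y^p$ with $p\geq1$ (because $p\sinh v\leq\sinh pv$ for $v\geq0$). By the chain rule, it is preserved under composition. Hence it covers Hill, logistic, and saturated affine functions.

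\begin{theorem}\label{thm.schwarz}
The constant $c_m$ can be chosen so that the following also holds. Assume~\eqref{eq.sep} and~\eqref{eq.S}, let $\Phi$ be differentiable at $y_*$, and let $F=\alpha_0-\alpha\Phi$ with constants $\alpha_0$ and $\alpha\geq0$. Then all conclusions of Theorem~\ref{thm.hill} are valid.
\end{theorem}

\subsection*{Discussion}

First, condition~\eqref{eq.hillcond} does not involve $g_i,k_2,k_3,k_4,y_h$ and puts no upper bound on $p$. Once the minimal interval is fixed, the inequality used to tune a Hill controller locally also certifies convergence from every initial state. Exponents $1\leq p<1+\delta$ are covered by Theorem~\ref{thm.schwarz}, at the price of the factor $\ln K$.

Second, the state need not die out between pulses. If $b/a$ is large, the fraction $\e^{-aT_*}$ retained by the slowest compartment can be close to one. No spectral gap is needed either: $a=b$ is allowed when the intervals are long enough.

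Third, under Theorem~\ref{thm.hill} or~\ref{thm.schwarz}, a stable 1-cycle cannot coexist with another cycle or a chaotic set, even an unstable one. This remains true on the boundary of~\eqref{eq.lin}.

Finally, $c_m$ and $c(m,\delta)$ are not evaluated here, and the estimates behind them are conservative. Lemma~\ref{lem.rec} in the Appendix has an explicit constant and can be applied directly to a given design, as illustrated next.

\section{EXAMPLES}\label{sec.ex}

The first example shows that the logarithm in~\eqref{eq.sep} cannot be replaced by a function of slower growth, and that $c_m>1/2$.

\begin{proposition}\label{pro.sharp}
Fix any plant with $a<b$. For all sufficiently large $T$, there is a piecewise affine $F$ such that the IGO with $\Phi\equiv T$ satisfies $bT\geq\frac12\ln K$, has no 2-cycle, and has both an exponentially stable 1-cycle and an exponentially stable 3-cycle.
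\end{proposition}

The second one shows that Theorem~\ref{thm.hill} is false without a lower bound on $k_1$.

\begin{proposition}\label{pro.hill}
There is a third-order IGO with distinct rates and Hill modulation~\eqref{eq.hill}, $p\geq2$, in which an exponentially stable 1-cycle coexists with an exponentially stable 4-cycle.
\end{proposition}

For a numerical illustration, take the atracurium model of~\cite{PM24}, with rates $0.0374$, $0.1496$, $0.374$ and gains $0.0374$, $0.056$, and let $\Phi\equiv T=60$. Recurrence~\eqref{eq.yrec} below becomes
\[
y_{n+1}=\omega y_n+\sum\nolimits_{j\geq0}\beta_jF(y_{n-j}),
\]
where $\omega=\e^{-aT}\approx0.106$ and $\beta_j=h((j+1)T)-\omega h(jT)$. One finds $\beta_0\approx0.00587$ and $0<\beta_j\leq0.00883\,(1.265\cdot10^{-4})^j$ for $j\geq1$.

If $|F'|\leq700$, Lemma~\ref{lem.rec} applies in the variable $y$ with $\varepsilon_0=4.01$ and $\theta\leq7.9\cdot10^{-4}$. For all such $F$, global stability is therefore equivalent to the absence of 2-cycles. A 2-cycle requires a chord of $F$ with slope $-1/\sum_j(-1)^{j-1}h(jT)\approx-188.5$. In particular, every $F$ with $|F'|\leq188$ gives a globally stable 1-cycle, whereas $F'(y_*)=-189$ violates~\eqref{eq.lin}. No claim is made for the period $T=20$ used in~\cite{PM24,MPZ25a}.

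\section{CONCLUSIONS}

For the IGO of any order with well-separated pulses, global stability of the 1-cycle is decided by the existence of a 2-cycle. For Hill modulation, it is decided by the linear inequality~\eqref{eq.lin}, with a separation threshold that is uniform over all controllers whose exponent is bounded away from one. Finding the best constants in the thresholds remains open.

\section*{APPENDIX: Proofs}

A \emph{complete orbit} is a bounded solution $(X_n)_{n\in\mathbb Z}$ of~\eqref{eq.map} in $\mathbb R^m_+$. Since $A$ is Hurwitz, it satisfies $X_n=\sum_{j\geq1}\lambda_{n-j}\e^{A(t_n-t_{n-j})}B$. It is thus determined by its outputs, and
\begin{equation}\label{eq.conv}
y_n=\sum\nolimits_{j\geq1}\lambda_{n-j}h(t_n-t_{n-j}).
\end{equation}

\emph{If $X_n\equiv X$ is the only complete orbit, then the 1-cycle is globally stable.} Indeed, orbits starting in a bounded set are uniformly bounded. If they did not converge to $X$ uniformly, a diagonal limit of their time shifts would be a different complete orbit. Uniform convergence and continuity of $Q$ give Lyapunov stability.

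\subsection*{Coppel's theorem for recurrences with memory}

The first lemma is a quantitative form of Coppel's theorem for perturbed orbits. Its Lyapunov function is close in spirit to the enveloping method~\cite{Cull07}.

\begin{lemma}\label{lem.var}
Let $f:\mathbb R\to\mathbb R$ be bounded and $L$-Lipschitz, $L\geq1$, and let $0$ be the only root of $f(f(u))=u$. For every finitely supported sequence $(u_n)_{n\in\mathbb Z}$,
\[
\sum_n|u_{n+2}-u_n|\leq8(1+L)^3\sum_n|e_n|,\;\; e_n\triangleq u_{n+1}-f(u_n).
\]
\end{lemma}
\proof
The point $f(0)$ is also a root, so $f(0)=0$. As $f$ is bounded, both $f(u)-u$ and $f(f(u))-u$ have the sign opposite to $u$. For $r\geq0$, put
\[
\begin{gathered}
f_+(r)=\max_{[0,r]}(-f),\quad f_-(r)=\max_{[-r,0]}f,\\
V(\pm r)=r+f_\pm(r).
\end{gathered}
\]
The function $V$ is $L_1$-Lipschitz, $L_1=1+L$, and $|V(u)-V(v)|\geq|u-v|$ when $uv\geq0$.

Every $v\in[-f_+(r),0]$ equals $f(u)$ for some $u\in[0,r]$, so $f(v)\leq u\leq r$. Hence $f_-(f_+(r))\leq r$. If $u>0>f(u)$, it follows that
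\[
V(f(u))\leq f_+(u)+f_-(f_+(u))\leq V(u).
\]
If $0\leq f(u)\leq u$, the same bound follows from monotonicity. By symmetry, $V\circ f\leq V$ everywhere.

Let $V_n=V(u_n)$ and $\Delta_n=|V_{n+1}-V_n|$. The increments $V_{n+1}-V_n$ sum to zero and do not exceed $L_1|e_n|$. Therefore
\begin{equation}\label{eq.tv}
\sum\Delta_n\leq2L_1\sum|e_n|.
\end{equation}

Give each index $n$ the sign of $u_n$, choosing the signs of zero terms so that they alternate for large $|n|$. A \emph{run} is a maximal block $i,\dots,j$ of equal signs with $i<j$. If $n$ and $n+2$ have the same sign, then $|u_{n+2}-u_n|\leq\Delta_n+\Delta_{n+1}$. Otherwise, $n+1$ is an endpoint of a run, and
\[
|u_{n+2}-u_n|\leq V_n+V_{n+2}\leq\Delta_n+\Delta_{n+1}+2V_{n+1}.
\]
For a run $i,\dots,j$, one has $V_i\leq V_j+\sum_{n=i}^{j-1}\Delta_n$ and
\[
V_j/L_1\leq|u_j|\leq|u_{j+1}-u_j|\leq L\Delta_{j-1}+|e_{j-1}|+|e_j|.
\]
The runs are disjoint, so
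\[
\sum|u_{n+2}-u_n|\leq(4+4LL_1)\sum\Delta_n+4L_1\sum|e_n|.
\]
It remains to use~\eqref{eq.tv} and $12L_1+8LL_1^2\leq8L_1^3$.
\QED

\begin{lemma}\label{lem.rec}
Let $\mathcal I$ be a compact interval, and let $G:\mathcal I^{\mathbb N}\to\mathcal I$ satisfy $|G(u)-G(v)|\leq\sum_{j\geq0}\varepsilon_j|u_j-v_j|$, where $\varepsilon_0\geq1$ and
\[
9(1+\varepsilon_0)^3\theta\leq1,\quad\theta\triangleq\sum\nolimits_{j\geq1}j\varepsilon_j.
\]
If the recurrence $u_{n+1}=G(u_n,u_{n-1},\dots)$ has exactly one solution with $u_{n+2}\equiv u_n$, then it has no other solution in $\mathcal I^{\mathbb Z}$.
\end{lemma}
\proof
For $u\in\mathcal I$, the map $v\mapsto G(u,v,u,v,\dots)$ is a $\theta$-contraction. Let $f(u)$ be its fixed point, and extend $f$ to $\mathbb R$ by constants. Then $f$ is $L$-Lipschitz with $1+L=(1+\varepsilon_0)/(1-\theta)$. The roots of $f(f(u))=u$ correspond to the solutions with $u_{n+2}\equiv u_n$. There is thus one root, which we translate to $0$.

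Take any solution in $\mathcal I^{\mathbb Z}$, and let $d_n=|u_{n+2}-u_n|$, $e_n=u_{n+1}-f(u_n)$. The contraction property gives
\begin{align*}
(1-\theta)|e_n|&\leq|u_{n+1}-G(u_n,u_{n+1},u_n,\dots)|\\
&\leq\sum\nolimits_{j\geq1}\varepsilon_j\min\Big\{|\mathcal I|,\sum\nolimits_{i=1}^jd_{n-i}\Big\}.
\end{align*}
Let $S_N=\sum_{n=-N}^{N-2}d_n$ and $E_N=\sum_{n=-N}^{N-1}|e_n|$. Using the bound $|\mathcal I|$ when $n-j<-N$, one obtains
\[
(1-\theta)E_N\leq\theta(S_N+|\mathcal I|).
\]
Lemma~\ref{lem.var}, applied to the sequence truncated to $|n|\leq N$, gives
\begin{equation}\label{eq.trunc}
S_N\leq8(1+L)^3\big(E_N+|u_{-N}|+L|u_N|\big).
\end{equation}
Since $\theta\leq1/72$, the number $\kappa=8(1+L)^3\theta/(1-\theta)$ is at most $\frac89(1-\theta)^{-4}<1$. Hence $S=\sum_{n\in\mathbb Z}d_n$ is finite.

Consequently, the even and odd subsequences converge as $n\to+\infty$ and as $n\to-\infty$. In each direction, the limits form a solution with $u_{n+2}\equiv u_n$, so $u_n\to0$. Letting $N\to\infty$ in~\eqref{eq.trunc} and using $(1-\theta)\sum|e_n|\leq\theta S$ yields $S\leq\kappa S$. Thus $S=0$ and $u_n\equiv0$.
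\QED

\subsection*{Estimates of the impulse response}

Rescale time so that $a=1$. Multiply $h$ by a constant, and divide $F$ by it, so that $h=\e^{-t}*q$, where $q$ is a probability density. It is the density of a sum of $m-1$ independent exponential variables with rates at least $b$. These changes preserve $K$, $b\Phi_1$, and~\eqref{eq.series}. Put
\[
\begin{gathered}
\tau=\Phi_1,\quad\varrho=\min\{1,\tau\},\\
P(t)=\e^th(t)=\int_0^t\e^sq(s)\,ds,\\
k(s,T)=h(s+T)-\e^{-T}h(s)=\int_0^T\e^{t-T}q(s+t)\,dt.
\end{gathered}
\]
The symbol $\lesssim$ denotes an inequality up to a factor depending only on $m$.

\begin{lemma}\label{lem.ker}
For each $\eta\in(0,1/4]$, there is $c=c(m,\eta)$ such that the condition
\begin{equation}\label{eq.plantcond}
b\tau\geq c\ln\max\{2,1/\tau\}
\end{equation}
implies, for all $t,s,T\geq\tau$,
\begin{gather}
|P^{(i)}(t)|\leq\eta\varrho^8P(t),\quad i=1,2,3,\label{eq.P}\\
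k+|\partial_Tk|+b^{-1}|\partial_sk|\lesssim\e^{-bs/2}h(T).\label{eq.k}
\end{gather}
\end{lemma}
\proof
Take $c$ so large that $b\tau\geq2m$. A convolution of $l\leq m$ exponentials with smallest rate $\gamma$ has the form $\e^{-\gamma t}\Pi(t)$, where $\Pi$ is non-decreasing. Writing the convolution as an integral over a simplex gives $\Pi(t)=t^{l-1}R(t)$, where $R$ is a positive mixture of the functions $\e^{-zt}$, $z\geq0$. Thus $t^i|R^{(i)}(t)|\lesssim R(t/2)\leq2^{l-1}R(t)$, and
\begin{equation}\label{eq.Pi}
|\Pi^{(i)}(t)|\lesssim t^{-i}\Pi(t),\quad i\leq3.
\end{equation}

Apply this to $q$, for which $\gamma=b$. Monotonicity of $\Pi$ gives $q(t)\leq b\int_t^\infty q\leq b$. For $t\geq1/b$ and $s\geq0$, estimate~\eqref{eq.Pi} and monotonicity of $R$ give
\begin{equation}\label{eq.q}
|q^{(i)}(t)|\lesssim b^iq(t),\quad q(t+s)\lesssim\e^{-bs/2}q(t).
\end{equation}
In particular, $q(t)\lesssim b\e^{-bt/2}$. The mean of $q$ is at most $\tau/2$, so $P\geq1/2$ on $[\tau,\infty)$ by Markov's inequality.

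If $b\leq4$, then $\varrho=1$, and~\eqref{eq.Pi} applied to $h$ gives $|P^{(i)}|/P\lesssim1/\tau\lesssim1/c$. If $b>4$, then $P'=\e^tq$ gives
\[
|P^{(i)}|/P\lesssim b^3\e^{-b\tau/4}\lesssim\varrho^{-3}\e^{-b\tau/8}.
\]
In both cases,~\eqref{eq.P} follows from~\eqref{eq.plantcond} for large $c$.

Split the integral defining $k$ at $t=1/b$. By~\eqref{eq.q}, the two parts are $\lesssim\e^{-T}\e^{-bs/2}$ and $\lesssim\e^{-T}\e^{-bs/2}P(T)$. This bounds $k$. Finally, $|\partial_sk|\lesssim bk$ and $\partial_Tk=q(s+T)-k$, where $q(s+T)\lesssim\e^{-bs/2}q(T)$ and $q(T)\leq h(T)$ by~\eqref{eq.P}.
\QED

Since $P'\geq0$, estimate~\eqref{eq.P} implies
\begin{equation}\label{eq.decay}
h(t)/2\leq-h'(t)\leq h(t),\quad t\geq\tau.
\end{equation}
The right-hand side of~\eqref{eq.fixed} is then positive and non-increasing. Hence the 1-cycle exists and is unique under~\eqref{eq.plantcond}.

\subsection*{The proof of Theorem~\ref{thm.two}}

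For large $c_m$, condition~\eqref{eq.sep} implies~\eqref{eq.plantcond}. A 2-cycle clearly precludes global stability. Suppose that there is none. By~\eqref{eq.conv}, every complete orbit satisfies
\begin{equation}\label{eq.yrec}
y_{n+1}=\e^{-T_n}y_n+\lambda_nh(T_n)+\sum_{j\geq1}\lambda_{n-j}k(s_j,T_n),
\end{equation}
where $s_j=T_{n-1}+\dots+T_{n-j}\geq j\tau$. Conversely, every bounded positive two-sided solution of~\eqref{eq.yrec} comes from a complete orbit. Indeed, the difference of the two sides of~\eqref{eq.conv} is then a bounded solution of $z_{n+1}=\e^{-T_n}z_n$, and so vanishes.

In the variables $u_n=\ln y_n$, equation~\eqref{eq.yrec} reads $u_{n+1}=G(u_n,u_{n-1},\dots)$. The right-hand side of~\eqref{eq.yrec} lies between $F_1h(\Phi_2)$ and $\e^{-\tau}y_n+\mathrm{const}$. Hence $G$ maps $\mathcal I^{\mathbb N}$ into $\mathcal I$ for every sufficiently large compact interval $\mathcal I$.

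The definition of $K$ gives
\[
\Big|\frac{d\lambda_i}{du_i}\Big|\leq K\lambda_i,\quad\Big|\frac{dT_i}{du_i}\Big|\leq K\leq K^2\tau,\quad\lambda_i\leq K\lambda_n .
\]
All terms in~\eqref{eq.yrec} are positive, and their sum is at least $\lambda_nh(T_n)$. By~\eqref{eq.k} and~\eqref{eq.decay}, the Lipschitz constants of $G$ can be taken to satisfy $1\leq\varepsilon_0\lesssim K^2$ and, for $j\geq1$,
\[
\varepsilon_j\lesssim K^2\e^{-jb\tau/2}+K^3b\tau\sum_{i\geq j}\e^{-ib\tau/2}\lesssim K^3\e^{-jb\tau/4}.
\]
Thus $(1+\varepsilon_0)^3\theta\lesssim K^{9-c_m/4}$. As $K\geq2$, Lemma~\ref{lem.rec} applies for large $c_m$, and the 1-cycle is the only complete orbit.
\QED

\subsection*{Counting the 2-cycles}

Let $\lambda(T)=\alpha_0-\alpha T$, $\alpha\geq0$. If the intervals alternate between $T$ and $T'$, the output at the end of an interval $T$ is
\[
Y(T,T')=\sum_{j\geq1}\ell_jh(\tau_j),\quad\tau_j=\lceil j/2\rceil T+\lfloor j/2\rfloor T',
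\]
where $\ell_j=\lambda(T)$ for odd $j$ and $\ell_j=\lambda(T')$ for even $j$. For a fixed midpoint $M$, let $Z(\xi)$, $U(\xi)$, $W(\xi)$ be the values of $Y$, $-\partial_TY$, $-\partial_{T'}Y$ at $(M-\xi,M+\xi)$. Then $Z'=U-W$ and, under~\eqref{eq.decay},
\begin{equation}\label{eq.UW}
\begin{aligned}
U&=\alpha\sum_{j\text{ odd}}h(\tau_j)+\sum_{j\geq1}\lceil j/2\rceil\ell_j|h'(\tau_j)|,\\
W&=\alpha\sum_{j\text{ even}}h(\tau_j)+\sum_{j\geq2}\lfloor j/2\rfloor\ell_j|h'(\tau_j)|.
\end{aligned}
\end{equation}
The next inequality is a counterpart of~\eqref{eq.S} for the plant.

\begin{lemma}\label{lem.cross}
Let~\eqref{eq.P} hold with a sufficiently small absolute constant $\eta$. If $r>0$ and $\lambda(\cdot)>0$ on $[M-r,M+r]\subset[\tau,\infty)$, then
\begin{align*}
\Gamma\triangleq{}&\frac{Z(r)-Z(-r)}{2r}+\sqrt{W(r)W(-r)}\\
&-\sqrt{U(r)U(-r)}>0.
\end{align*}
\end{lemma}
\proof
Put $\Lambda=\lambda(M)$, $\omega=\e^{-M}$, and $\mu=\omega(\Lambda+\alpha)$. All implied constants in this proof are absolute.

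\emph{Step 1: the kernel $\e^{-t}$.} Mark the quantities corresponding to this kernel by the superscript $0$. Let $\nu=\omega/(1+\omega)$ and
\[
N(\xi)=(1-\omega)\alpha+(1-\nu)(\Lambda+\alpha\xi)+\nu(\Lambda-\alpha\xi)\e^{-\xi}.
\]
Summation of geometric series gives
\[
\begin{gathered}
Z^0(\xi)=\frac{\omega(\Lambda+\alpha\xi)\e^\xi+\omega^2(\Lambda-\alpha\xi)}{1-\omega^2},\\
U^0(\xi)=\frac{\omega\e^\xi N(\xi)}{(1-\omega)(1-\omega^2)},\\
W^0(\xi)=\frac{\omega^2N(-\xi)}{(1-\omega)(1-\omega^2)}.
\end{gathered}
\]
Consequently,
\[
\frac{1-\omega^2}{\omega}\Gamma^0=\Lambda\frac{\sinh r}{r}+\alpha(\cosh r-\omega)-\sqrt{N(r)N(-r)}.
\]
Let $v=r/4$. The square root does not exceed
\[
\tfrac12\big(\e^vN(r)+\e^{-v}N(-r)\big)=\Lambda A_1+\alpha A_2,
\]
where
\begin{align*}
A_1&=(1-\nu)\cosh v+\nu\cosh3v,\\
A_2&=(1-\omega)\cosh v+r\big((1-\nu)\sinh v+\nu\sinh3v\big).
\end{align*}
Since $\nu<1/2$ and $\sinh r=4\sinh v\cosh v\cosh2v$,
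\[
A_1\leq\cosh v\cosh2v\leq\frac{\sinh r}{r}-\frac{v^2}{6}.
\]
Next, $\frac12-\nu\geq\frac14(1-\omega)$, $\sinh3v-\sinh v\geq2\sinh v$, and
\[
\tfrac r2(\sinh v+\sinh3v)=4v\cosh v\sinh2v\leq\cosh r-1.
\]
These inequalities give
\begin{align*}
A_2&\leq\cosh r-1+(1-\omega)(\cosh v-2v\sinh v)\\
&\leq\cosh r-\omega-(1-\omega)v^2.
\end{align*}
Therefore
\begin{equation}\label{eq.margin}
\Gamma^0\geq\frac{\omega r^2\big(\Lambda+(1-\omega)\alpha\big)}{96(1-\omega^2)}\geq\frac{\mu r^2}{192}.
\end{equation}

\emph{Step 2: large $r$.} Let $r\geq1$ and $R=\lambda(M-r)h(M-r)$. Then $M\geq1$ and $\alpha\leq\lambda(M-r)$. From~\eqref{eq.decay} and~\eqref{eq.UW},
\[
Z(r)\geq R,\quad U(r)\lesssim R,\quad Z(-r)+U(-r)\lesssim R\e^{-r}.
\]
Hence $\Gamma/R\geq1/(2r)-O(\e^{-r/2})$, which is positive for $r$ above an absolute constant $\bar r$.

\emph{Step 3: $r\leq\bar r$.} For a positive function $g$ on $[-r,r]$, let $\mathcal E[g]$ be the value at $\xi=r$ of
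\[
\frac12\int_{-1}^1g(s\xi)\,ds-\sqrt{g(\xi)g(-\xi)}.
\]
Then $\Gamma=\mathcal E[U]-\mathcal E[W]$, and $\mathcal E$ is positively homogeneous. The displayed expression is even in $\xi$ and vanishes at zero, so it is controlled by its second derivative. Let $\|\cdot\|$ be the $C^2[-r,r]$ norm. If $g,\tilde g\gtrsim1$ and $\|g\|,\|\tilde g\|\lesssim\varrho^{-2}$, this gives
\begin{equation}\label{eq.E}
|\mathcal E[g]|\lesssim\varrho^{-6}r^2,\;\;|\mathcal E[g]-\mathcal E[\tilde g]|\lesssim\varrho^{-6}r^2\|g-\tilde g\|.
\end{equation}

Put $\epsilon=\eta\varrho^8$, $\tilde U=U/P(M)$, and $\tilde W=W/P(2M)$. One has $\tau_j=jM-\xi$ for odd $j$ and $\tau_j=jM$ for even $j$. By~\eqref{eq.P}, for $l\in\{1,2\}$, $j\geq l$, and $i=1,2,3$,
\[
\Big|\frac{P(\tau_j)}{P(lM)}-1\Big|+\frac{|P^{(i)}(\tau_j)|}{P(lM)}\lesssim\epsilon\,\e^{(j-l)M/2}.
\]
Substitute $h=\e^{-t}P$ and $|h'|=\e^{-t}(P-P')$ into~\eqref{eq.UW}. As $\sum_{j\geq l}j\e^{-(j-l)M/2}\lesssim\varrho^{-2}$, it follows that
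\[
U^0\gtrsim\mu,\quad\|U^0\|\lesssim\varrho^{-2}\mu,\quad\|\tilde U-U^0\|\lesssim\epsilon\varrho^{-2}\mu.
\]
The lower bound comes from the terms with $j=1$, because $\alpha+\ell_j\geq(\alpha+\Lambda)/(1+\bar r)$. The same three bounds hold for $W^0,\tilde W$ with $\omega\mu$ in place of $\mu$, using $j=2$.

Let $\kappa=P(2M)/P(M)\in[1,\e^{\epsilon M}]$. Then $\kappa\omega\leq1$ and $(\kappa-1)\omega\lesssim\epsilon$. For small $\eta$, estimate~\eqref{eq.E} applies to the identity
\begin{align*}
\frac{\Gamma}{P(M)}-\Gamma^0={}&\mathcal E[\tilde U]-\mathcal E[U^0]-\kappa\big(\mathcal E[\tilde W]-\mathcal E[W^0]\big)\\
&-(\kappa-1)\mathcal E[W^0]
\end{align*}
and shows that its modulus is $\lesssim\epsilon\varrho^{-8}\mu r^2=\eta\mu r^2$. In view of~\eqref{eq.margin}, $\Gamma>0$ for small $\eta$.
\QED

From now on, the constant in~\eqref{eq.plantcond} corresponds to this $\eta$.

\begin{lemma}\label{lem.count}
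Assume~\eqref{eq.plantcond} and~\eqref{eq.S}. Let $\Phi$ be differentiable at $y_*$ and $F=\alpha_0-\alpha\Phi$, $\alpha\geq0$. Then the IGO has no 2-cycle if~\eqref{eq.lin} holds, and exactly one otherwise.
\end{lemma}
\proof
As $Y$ decreases in both arguments, the equation $\tilde y=Y(\Phi(y),\Phi(\tilde y))$ defines a positive, bounded, non-increasing, locally Lipschitz function $\tilde y=\varphi(y)$ with $\varphi(y_*)=y_*$. By~\eqref{eq.conv}, the 2-cycles of the IGO correspond to those of $\varphi$. They thus correspond to the zeros of $\psi(y)=\varphi(\varphi(y))-y$ in $(y_*,\infty)$.

Let $y<\tilde y$ form a 2-cycle. Equal values of $\Phi$ would force $y=\tilde y$, so $\Phi(y)=M-r$ and $\Phi(\tilde y)=M+r$ with $r>0$. Then $\tilde y=Z(r)$ and $y=Z(-r)$. Implicit differentiation shows that every one-sided derivative of $\varphi\circ\varphi$ at these points equals
\begin{equation}\label{eq.mult}
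\frac{U(r)U(-r)\Phi'(y)\Phi'(\tilde y)}{\big(1+W(r)\Phi'(\tilde y)\big)\big(1+W(-r)\Phi'(y)\big)},
\end{equation}
where $\Phi'(y)$ and $\Phi'(\tilde y)$ are taken from opposite sides.

Put $\gamma=\sqrt{\Phi'(y)\Phi'(\tilde y)}$. If $\gamma=0$, then~\eqref{eq.mult} vanishes. Otherwise, $1/\gamma\geq(Z(r)-Z(-r))/(2r)$ by~\eqref{eq.S}. By the Cauchy--Schwarz inequality and Lemma~\ref{lem.cross}, the denominator in~\eqref{eq.mult} is at least
\[
\big(1+\gamma\sqrt{W(r)W(-r)}\big)^2>\gamma^2U(r)U(-r).
\]
Thus~\eqref{eq.mult} is less than $1$, and $\psi$ changes sign from plus to minus at every zero in $(y_*,\infty)$. So there is at most one such zero. Since $\psi<0$ at infinity, it exists if and only if $\psi>0$ immediately to the right of $y_*$.

For $M=T_*$, expression~\eqref{eq.series} equals $-\Phi'(y_*)(U(0)-W(0))$, while
\[
\varphi'(y_*)=-\frac{U(0)\Phi'(y_*)}{1+W(0)\Phi'(y_*)}.
\]
Hence $|\varphi'(y_*)|<1$ if~\eqref{eq.lin} is strict, and $|\varphi'(y_*)|>1$ if~\eqref{eq.lin} fails. This settles both cases.

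In the case of equality, replace $\Phi$ by $\Phi_\sigma=T_*+\sigma(\Phi-T_*)$ and $F$ by $\alpha_0-\alpha\Phi_\sigma$, where $0<\sigma<1$. The hypotheses and $y_*$ are preserved, and~\eqref{eq.lin} becomes strict. Thus $\psi_\sigma<0$ on $(y_*,\infty)$. Letting $\sigma\to1$ gives $\psi\leq0$ there, which excludes a change of sign.
\QED

\subsection*{The proof of Theorem~\ref{thm.schwarz}}

The implications 1)$\Rightarrow$2)$\Rightarrow$4) always hold. Lemma~\ref{lem.count} gives 4)$\Rightarrow$3) and the last assertion. Theorem~\ref{thm.two} gives 3)$\Rightarrow$1), and its proof shows that the 1-cycle is then the only complete orbit.
\QED

\subsection*{The proof of Theorem~\ref{thm.hill}}

Implied constants now depend on $m$ and $\delta$. Since $\tau=k_1\geq\delta$, condition~\eqref{eq.plantcond} holds for large $c(m,\delta)$. Lemma~\ref{lem.count} applies with $\alpha=k_4/k_2$, so only 4)$\Rightarrow$1) remains to be proved. The point is that~\eqref{eq.lin} itself bounds the steepness of the feedback on all complete orbits.

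Let $s_*=s(y_*)$ and note that $y|s'(y)|=ps(1-s)$. By~\eqref{eq.decay},
\[
\begin{gathered}
\sum\nolimits_j(-1)^{j-1}h(jT_*)\geq H(T_*)\tanh(T_*/4),\\
\sum\nolimits_{j\text{ odd}}|h'(jT_*)|\geq H(T_*)/4.
\end{gathered}
\]
As $y_*=\lambda_*H(T_*)$, relations~\eqref{eq.lin} and~\eqref{eq.series} imply
\begin{equation}\label{eq.star}
ps_*(1-s_*)\Big(\frac{k_4}{\lambda_*}\tanh\frac{T_*}{4}+\frac{k_2}{4}\Big)\leq1.
\end{equation}
In particular, $p\kappa s_*(1-s_*)\lesssim1$, where $\kappa=k_4/\lambda_*+k_2$.

We will find a closed interval $\mathcal J$ that has $y_*$ in its interior, contains the outputs of all complete orbits, and on which
\begin{equation}\label{eq.goal}
\lambda_*\lesssim F\lesssim\lambda_*,\qquad s(1-s)\lesssim s_*(1-s_*).
\end{equation}
This suffices. Indeed, compose $F$ and $\Phi$ with the projection onto $\mathcal J$. The new IGO retains~\eqref{eq.lin},~\eqref{eq.S}, the affine relation between $F$ and $\Phi$, and all complete orbits of the original one. It has $K\lesssim1$ by~\eqref{eq.star} and~\eqref{eq.goal}. For large $c(m,\delta)$, the proof of Theorem~\ref{thm.schwarz} shows that it has only one complete orbit.

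Put $\zeta=k_4s_*/\lambda_*=1-k_3/\lambda_*$. By~\eqref{eq.conv}, a complete orbit satisfies $k_3H(k_1+k_2)\leq y_n\leq(k_3+k_4)H(k_1)$. Since $|H'|\lesssim H$ on $[k_1,\infty)$,
\begin{align}
\ln(y_n/y_*)&\lesssim\kappa(1-s_*),\label{eq.up}\\
\ln(y_*/y_n)&\lesssim-\ln(1-\zeta)+k_2s_*.\label{eq.low}
\end{align}
For $R\geq1$, the inequality $(y/y_*)^p\leq R$ implies $s\geq s_*/R$ and $1-s\leq R(1-s_*)$. Similarly, $(y/y_*)^p\geq1/R$ implies $s\leq Rs_*$. In each case below, $R$ is a sufficiently large constant depending only on $m,\delta$.

\emph{Case 1: $s_*\geq\delta/8$.} Then $p\kappa(1-s_*)\lesssim1$. By~\eqref{eq.up}, one can take $\mathcal J=[0,R^{1/p}y_*]$. On this interval, $1/R\leq s/s_*\leq8/\delta$ and $1-s\leq R(1-s_*)$, which gives~\eqref{eq.goal}.

\emph{Case 2: $s_*<\delta/8$ and $\zeta\leq1-\delta/8$.} The right-hand side of~\eqref{eq.low} is $\lesssim\kappa s_*\lesssim1/p$. One can take $\mathcal J=[R^{-1/p}y_*,\infty)$. There $s\leq Rs_*$ and $\delta\lambda_*/8\leq k_3\leq F\leq R\lambda_*$, which gives~\eqref{eq.goal}.

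\emph{Case 3: $s_*<\delta/8$ and $\zeta>1-\delta/8$.} Now~\eqref{eq.star} yields
\[
p(1-\delta/8)^2\tanh(T_*/4)\leq1.
\]
As $T_*\geq\delta$, it follows that $p\lesssim1$. As $p(1-\delta/8)^2\geq1+\delta/2$, it also follows that $T_*\lesssim1$. Hence $k_1+k_2=T_*+k_2s_*\lesssim1$, and $h(T)$, $H(T)$ are comparable to $y_*/\lambda_*$ for all $T\in[k_1,k_1+k_2]$.

By~\eqref{eq.yrec}, $y_{n+1}\geq\e^{-T_n}y_n+\lambda_nh(T_n)$. For each $n$, either $y_n\geq y_*$ or $\lambda_n\geq\lambda_*$, so $y_{n+1}\gtrsim y_*$. Therefore $s(y_n)\lesssim s_*$ and $\lambda_n\lesssim\lambda_*$ for all $n$, and~\eqref{eq.conv} gives $y_n\lesssim y_*$. One can take $\mathcal J=[y_*/R,Ry_*]$. There $s$ is comparable to $s_*$, because $p\lesssim1$, and~\eqref{eq.goal} follows.
\QED

\subsection*{The proof of Proposition~\ref{pro.sharp}}

The plant is fixed, $1=a<b$, and $T\to\infty$. Put $\omega=\e^{-T}$, $\sigma=P(\infty)/P(T)-1$, and $w_j=P(jT)/P(T)$. The derivative $P'$ equals $\e^{-(b-1)t}$ times a non-decreasing function of polynomial growth. Hence $\sigma\to0$, $1/\sigma=O(\e^{(b-1)T})$, and $w_j=1+\sigma+o(\sigma)$ uniformly in $j\geq2$.

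Rescale the weights so that $h(jT)=\omega^{j-1}w_j$. Let $h_o,h_e$ be the sums of these numbers over odd and even $j$, and let $H_i$ be their sum over $j\equiv i\pmod3$, $i=1,2,3$. Define
\[
\begin{gathered}
z_0=H_2^2-H_1H_3,\quad z_1=H_2H_3-H_1^2,\\
r_0=z_0/H_1,\quad r_1=-z_1/H_2,\\
\Xi=(r_0+h_e)(r_1+h_e)-h_o^2.
\end{gathered}
\]
The functions $\omega^{-2}r_0$ and $\omega^{-1}\Xi$ are analytic in $\omega$ and $(w_j)_{j\geq2}\in\ell^\infty$ near $\omega=0$, $w_j\equiv1$. They vanish when $w_j\equiv1$. At $\omega=0$ they equal $w_2^2-w_3$ and $(w_2^2-w_3)/w_2$, respectively. Both are therefore $\sigma+o(\sigma)$. Thus $z_0>0$ and $\Xi>0$ for large $T$, while $z_1\to-1$.

Let $y_*=2(h_o+h_e)$, and take a small $\epsilon>0$. Put
\[
F(y_*+z)=\begin{cases}
2+H_2,&z\leq(1-\epsilon)z_1,\\
2,&\epsilon z_1\leq z\leq\epsilon z_0,\\
2-H_1,&z\geq(1-\epsilon)z_0,
\end{cases}
\]
with affine interpolation in between. The constant weight $2$ gives a 1-cycle. By~\eqref{eq.conv}, the periodic weights $2-H_1$, $2+H_2$, $2$ give the outputs $y_*+z_0$, $y_*+z_1$, $y_*$, and so form a 3-cycle. Both cycles are exponentially stable, because $F$ is constant near their outputs.

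In a 2-cycle, the deviations $z,z'$ of the outputs from $y_*$ and $d,d'$ of the weights from $2$ would satisfy
\[
z=h_od'+h_ed,\quad z'=h_od+h_ed'.
\]
Monotonicity of $F$ forces opposite signs, say $z>0>z'$, and then $d<0<d'$. By construction, $z\geq(1-\epsilon)r_0|d|$ and $|z'|\geq(1-\epsilon)r_1d'$. Hence
\[
h_o^2\geq\big((1-\epsilon)r_0+h_e\big)\big((1-\epsilon)r_1+h_e\big),
\]
which contradicts $\Xi>0$ for small $\epsilon$. Finally, $K=O(1/r_0)=O(\e^{(1+b)T})$, so $\ln K\leq2bT$ for large $T$.
\QED

\subsection*{The proof of Proposition~\ref{pro.hill}}

The normalization $a=1$ is dropped here. Consider the planar map
\[
\xi\mapsto\e^{A_\epsilon}\Big(\xi-\begin{bmatrix}3\tanh\xi_2\\0\end{bmatrix}\Big),\quad A_\epsilon=\begin{bmatrix}-\epsilon&0\\1&-2\epsilon\end{bmatrix}.
\]
Its Jacobian determinant is $\e^{-3\epsilon}$. For $\epsilon=0$, the second coordinate obeys
\[
v_{n+1}-2v_n+v_{n-1}=-3\tanh v_n.
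\]
At the origin, the Jacobian has trace $-1$. There is also a 4-cycle $(v,v,-v,-v)$, where $2v=3\tanh v$ and $1.25<v<1.3$. At all its points the Jacobian is the same, with trace $4v^2/3-1\in(1,\sqrt2)$. Both cycles thus have non-real multipliers. They persist for small $\epsilon>0$ and become exponentially stable, since the determinant is less than one. Fix such an $\epsilon$.

Append the stage $\dot x_3=a_3(x_2-x_3)$, and feed back $\xi_3$ instead of $\xi_2$. As $a_3\to\infty$, the third row of $\e^A$ tends to the second one. The limit map sends $\mathbb R^3$ into the plane $\xi_3=\xi_2$ and coincides there with the planar map. Both exponentially stable cycles therefore persist for a large finite $a_3$.

For this plant, let $X=(\e^{-A}-I)^{-1}B$, $y_h=CX$, $\Phi\equiv1$, and
\[
F(y)=1+(6y_h/p)\big(2s(y)-1\big).
\]
In the coordinates $x=X+(2y_h/p)\xi$, one has
\[
2s(y)-1=-\tanh\big(\tfrac p2\ln(1+2\xi_3/p)\big).
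\]
As $p\to\infty$, the map $Q$ thus converges in $C^1$ on compact sets to the three-dimensional map just constructed. For large $p$, both cycles persist and lie in $\mathbb R^3_+$, and $k_3=1-6y_h/p>0$. They persist once more when $\Phi$ is replaced by $1+k_2(1-s)$ with a small $k_2>0$.
\QED

\end{document}
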